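# Sparse Adaptive Filtering on a Tapped Delay Line: The $p$-Norm Bound in $\tilde O(\sqrt n)$ Amortized Time per Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $p$-norm LMS algorithm learns sparse targets with a worst-case noise gain of one, but it spends order $n$ operations on every sample, where $n$ is the number of taps. We ask what this guarantee has to cost when the regressors come from a tapped delay line with peak-limited input. We give a randomized filter without delay that, with high probability, has noise gain one and the $p$-norm penalty up to a factor $1+\varepsilon$. Amortized over at least $n$ samples, it uses $\tilde O(\sqrt n)$ operations per sample. We then prove that, at gain one, polynomial cost is necessary for every $p>2$, although polylogarithmic cost suffices for $p=2$. One lower bound is unconditional and covers filters whose memory accesses are scheduled in advance between full passes over the taps. This class contains our filter, and for the 1-norm penalty the bound matches $\sqrt n$ up to logarithmic factors. The other covers all word-RAM filters, assumes the online matrix-vector conjecture, and gives $n^{1/3-o(1)}$ for the 1-norm penalty.

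**Index Terms.** Adaptive filtering, computational complexity, fast convolution, $H^\infty$ bounds, online learning, sparsity.

## I. INTRODUCTION

Consider an unknown impulse response $u\in\mathbf R^n$, $n\ge3$, observed through

$$y_t=u\cdot x_t+\xi_t,\qquad x_t=(r_t,r_{t-1},\dots,r_{t-n+1}).\tag{1}$$

The input satisfies $|r_t|\le1$, with $r_t=0$ for $t\le0$, and the noise $\xi_t$ is arbitrary. Taps are numbered $0,\dots,n-1$. At time $t$ a filter receives $r_t$, outputs an estimate $\hat y_t$ of $u\cdot x_t$, and then receives $y_t$.

Let $2\le p\le\infty$ and $1/p+1/q=1$. Our performance criterion is that, for all $u$ and all times $t$,

$$\sum_{s\le t}(u\cdot x_s-\hat y_s)^2\le\sum_{s\le t}(y_s-u\cdot x_s)^2+\Lambda\,n^{2/p}\|u\|_q^2 .\tag{2}$$

Here $n^{1/p}$ is the largest possible value of $\|x_t\|_p$. Hassibi, Sayed, and Kailath [2] proved (2) for LMS with $p=2$ and $\Lambda=1$. Kivinen, Warmuth, and Hassibi [1] proved it with $\Lambda=p-1$ for the $p$-norm algorithms of [3], [4]. The choice $p=2\ln n$ implies (2) with $p=\infty$, $q=1$, and $\Lambda=2\mathrm e\ln n$. For a target with one active tap, the penalty thus falls from order $n$ to order $\ln n$.

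This improvement matters for long filters, such as echo cancelers. These are also the filters for which $n$ operations per sample are expensive. LMS can be accelerated by fast convolution without changing its output [5], because it depends on the regressors only through inner products. The $p$-norm algorithm applies a nonlinearity to all $n$ coordinates after every sample, so the same method does not apply. Can the sparse guarantee be had in sublinear time?

We know of no earlier filter that achieves this. Later worst-case analyses of mirror descent and sparse regression [6]–[8] concern algorithms that process every coordinate in every step. Proportionate filters [9], their frequency-domain versions [10], and randomly chosen partial updates [11] address sparsity or cost, but are not known to satisfy the sparse bound. Coordinate sampling in learning [12], [13] gives bounds with an additional error that grows with the number of steps.

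We prove the following. The notation $\tilde O$ hides logarithmic factors and, in upper bounds, powers of $p$ and $1/\varepsilon$.

1. For every finite $p$, a randomized filter satisfies (2) with $\Lambda=(1+\varepsilon)(p-1)$ and processes $T$ samples in $\tilde O((T+n)\sqrt n)$ operations, with high probability. The logarithmic factors include the logarithm of the dynamic range of the outputs.
2. Among *scheduled* filters, defined in Section V-B, criterion (2) with polylogarithmic $\Lambda$ and word length requires $n^{(p-2)/(2p-2)}$ operations per sample, up to logarithmic factors. For $q=1$, the complexity in this class is therefore $\tilde\Theta(\sqrt n)$.
3. Under the online matrix-vector conjecture [14], every word-RAM filter with $\Lambda=n^{o(1)}$ requires $n^{(p-2)/(3p-2)-o(1)}$ operations per sample.

Our algorithm combines an exact gradient at a reference point with a sampled correction. This idea is familiar from variance reduction for matrix games [15], and local stability of a Hessian is exploited in [16]. Here we need a single sample of coordinates that works for every error sequence in a block. The lower bounds rest on the observation that a filter with gain one can be forced to learn a fresh target again and again, even though (2) mentions only fixed targets.

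Section II treats $p=2$. Section III derives the new filter, and Section IV analyzes it. Section V proves the lower bounds. Section VI extends the algorithm to Volterra and generalized linear models, and Section VII lists what remains open.

## II. THE EUCLIDEAN CASE

Write $e_t=y_t-\hat y_t$ and

$$\theta_t=\sum_{s\le t}e_sx_s,\qquad V_t=\sum_{s\le t}e_s^2,\qquad W_t=\sum_{s\le t}(y_s^2-\hat y_s^2)=V_t+2\sum_{s\le t}e_s\hat y_s .$$

Expanding the squares gives

$$\sum_{s\le t}\big[(y_s-u\cdot x_s)^2-(u\cdot x_s-\hat y_s)^2\big]=W_t-2u\cdot\theta_t .\tag{3}$$

Optimizing over $u$, we see that (2) is equivalent to

$$W_t\ge\Lambda^{-1}n^{-2/p}\|\theta_t\|_p^2 .\tag{4}$$

This is an instance of the duality between regret and reward [17]. LMS predicts $\hat y_t=\eta\,\theta_{t-1}\cdot x_t$. Expanding $\|\theta_t\|_2^2$ shows that $W_t\ge\eta\|\theta_t\|_2^2+(1-\eta n)V_t$, which gives (4) for $\eta=1/n$.

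We use two standard facts. Sequences of length $O(B)$ can be convolved in $O(B\log 2B)$ operations. A known filter of length $O(B)$ can be applied without delay to $B$ arriving samples in $O(B\log^2 2B)$ operations [18]. The next result combines these facts with the block idea of [5]. We include it as a point of comparison.

*Theorem 1:* The first $T$ predictions of LMS can be computed without delay in $O((T+n)\log^3n)$ operations, in an order that does not depend on the data.

*Proof:* We need $\sum_{s<t}e_s\,x_s\cdot x_t$. Let $B_0\in(n/2,n]$ be a power of two. At each multiple of $B_0$, update $\theta$ by a convolution and apply it as a fixed filter to the next $B_0$ samples.

Each pair $s<t$ not yet covered satisfies $a-B<s\le a<t\le a+B$ for a unique power of two $B<B_0$ and odd multiple $a$ of $B$. Put $f=\sum_{a-B<s\le a}e_sx_s$, so that the required contribution is

$$f\cdot x_t=\sum_{k=t-n+1}^tr_kf_{t-k}.$$

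The terms with $k>a$ involve only the first $B$ coordinates of $f$. Those with $k\le a+B-n$ involve only the last $B$. Both groups cost $O(B\log^22B)$ for all $t\in(a,a+B]$ together. The remaining terms sum to

$$\sum_{a-B<s\le a}e_sC(t-s),\qquad C(l)=\sum_{a+B-n<k\le a}r_kr_{k-l},\quad 0<l<2B .$$

This is one convolution of length $O(B)$. When $a$ advances by $2B$, two more such convolutions update $C$. Summing over $a$ and $B$ proves the claim. ∎

## III. DERIVATION OF THE ALGORITHM

Fix $2\le p<\infty$. The $p$-norm algorithm maintains (4) by predicting with a multiple of the gradient of $\|\theta\|_p^2$. We want to compute this gradient only once per block and to replace the potential within the block by a quadratic upper bound. To make that bound last, we smooth the potential:

$$F_a(\theta)=\Big(\frac1n\sum_i(\theta_i^2+a^2)^{p/2}\Big)^{2/p}.$$

For $a>0$, its gradient is $2D\theta$, where $D$ is the diagonal matrix with entries

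$$D_i=\frac1n\left(\frac{\theta_i^2+a^2}{F_a(\theta)}\right)^{p/2-1}.\tag{5}$$

Jensen's inequality gives $\sum_iD_i\le1$. The following properties are proved in Appendix I.

*Lemma 1:* Let $a>0$, and let $D$ be evaluated at $(\theta,a)$.

(a) $F_a(\theta)\ge n^{-2/p}\|\theta\|_p^2$, and $F_b(\theta)\le F_a(\theta)+b^2-a^2$ for $b\ge a$.

(b) If $\|z\|_\infty\le\rho a/p$, then
$$F_a(\theta+z)\le F_a(\theta)+2D\theta\cdot z+(p-1)\mathrm e^{\rho}\,z\cdot Dz .$$

(c) If $\|x\|_\infty\le1$, then for all $z\in\mathbf R^n$ and $e\in\mathbf R$,
$$F_a(\theta+z+ex)\le F_a(\theta+z)+2e\,D\theta\cdot x+(p-1)\big(2|e|\,\|z\|_\infty+e^2\big).$$

The quadratic term in (b) can be paid for by running LMS with step sizes proportional to $D_i$. That would still involve all $n$ taps. Within a block of length $B$, however, $z$ lies in the span of $B$ regressors, and about $B$ randomly chosen taps represent the quadratic form well enough on that span.

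Given $0<\varepsilon\le1$ and $0<\delta<1$, set

$$\alpha=\frac\varepsilon{12},\qquad\beta=(1+4\alpha)(p-1),\qquad\eta=\frac1{(1+6\alpha)\beta},\qquad B=\lceil\sqrt n\rceil .$$

Then $1/\eta\le(1+\varepsilon)(p-1)$. The *sampled block update* uses the zero weight vector up to and including the first time $t_*$ with $e_{t_*}\ne0$. Afterward it works in blocks. Block $k$, beginning after time $t_0$, has four steps.

- *Refresh step:* Compute $\theta=\theta_{t_0}$, $a=\sqrt{\alpha V_{t_0}}$, and the matrix $D$ of (5). Put $\ell=\alpha^2a/p$.
- *Sampling step:* Let $\pi=\sum_{i\ge B}D_i$. Draw
$$m_k=\big\lceil4B\alpha^{-2}\ln(2Bk^2/\delta)\big\rceil$$
taps $i\ge B$ independently, with probabilities $D_i/\pi$. Define a diagonal matrix $S$ as follows. For $i<B$, let $S_i=D_i$. For $i\ge B$, let $S_i$ be $\pi/m_k$ times the number of draws of $i$. Thus $\sum_iS_i\le1$.
- *Filtering step:* With $z_t=\theta_t-\theta_{t_0}$, predict $\hat y_t=w_{t-1}\cdot x_t$, where
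$$w_{t-1}=\eta\,(D\theta+\beta Sz_{t-1}).\tag{6}$$
Only the coordinates of $z_t$ with $S_i\ne0$ are maintained.
- *Stopping step:* End the block after time $t$ if $t=t_0+B$ or $\sum_{t_0<s\le t}|e_s|>\ell$.

## IV. LOSS AND TIME BOUNDS

We count arithmetic operations, comparisons, elementary functions, and uniform random draws at unit cost. Appendix II shows that logarithmic word length suffices. Define the dynamic range $R_T=4\sum_{t\le T}y_t^2/y_{t_*}^2$, with $R_T=4$ if $y_1,\dots,y_T$ all vanish.

*Theorem 2:* Let $2\le p<\infty$. The inputs $r_t\in[-1,1]$ and the outputs $y_t$ may be chosen by an adversary who sees all past random choices. With probability at least $1-\delta$, the sampled block update satisfies (2) with $\Lambda=(1+\varepsilon)(p-1)$ and, for every $T$, processes the first $T$ samples in

$$O\Big(\varepsilon^{-2}\,T\sqrt n\,\log\frac{nT}\delta+\varepsilon^{-5}p^2\,n^{3/2}\log n\,\log R_T\Big)\tag{7}$$

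operations. It stores $O(n)$ numbers.

In the next two lemmas, the $e_t$ may be any adaptively chosen real numbers. They need not equal $y_t-\hat y_t$. Within a block, write $E_t=V_t-V_{t_0}$.

*Lemma 2:* With probability at least $1-\delta$, at every time $t$ of every block,

$$(1-\alpha)\,z_t\cdot Dz_t\le z_t\cdot Sz_t+\alpha E_t .\tag{8}$$

*Proof:* We use the matrix Chernoff bound [19, Theorem 1.1]. If independent positive semidefinite $B\times B$ matrices $Y_j$ satisfy $\|Y_j\|\le R$ and $\sum_j\mathbf EY_j=I$, then $\sum_jY_j\succeq(1-\alpha)I$ except with probability at most $B\exp(-\alpha^2/(2R))$.

Condition on the history before block $k$. For $i\ge B$, the vector

$$c_i=(r_{t_0+1-i},\dots,r_{t_0+B-i})$$

is already determined, since its entries are in the delay line. Put

$$K=\sum_{i\ge B}D_ic_ic_i^{\mathsf T},\qquad\tilde K=\sum_{i\ge B}S_ic_ic_i^{\mathsf T},\qquad G=K+I .$$

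If the $j$th draw is $i$, let $Y_j=m_k^{-1}G^{-1/2}(\pi c_ic_i^{\mathsf T}+I)G^{-1/2}$. The means sum to $I$, and $\|Y_j\|\le2B/m_k$. Hence, except with probability $\delta/(2k^2)$, we have $\tilde K+I\succeq(1-\alpha)(K+I)$, that is,

$$(1-\alpha)K\preceq\tilde K+\alpha I .$$

Apply this to $(e_{t_0+1},\dots,e_t,0,\dots,0)$, whose inner product with $c_i$ is $z_{t,i}$. Adding the taps $i<B$, where $S_i=D_i$, gives (8). Finally, $\sum_k\delta/(2k^2)<\delta$. ∎

*Lemma 3:* On the event of Lemma 2, for every $t$,

$$\eta\,n^{-2/p}\|\theta_t\|_p^2\le2\sum_{s\le t}e_s\,w_{s-1}\cdot x_s+(1-\alpha/2)V_t .\tag{9}$$

*Proof:* We first show that, at every time $t$ of a block,

$$F_a(\theta_t)-F_a(\theta_{t_0})\le\frac2\eta\sum_{t_0<s\le t}e_s\,w_{s-1}\cdot x_s+(1+4\alpha)\beta E_t .\tag{10}$$

The block did not end before $t$, so $\|z_{t-1}\|_\infty\le\ell$.

Suppose that $|e_t|\le\ell/\alpha$. Then $\|z_t\|_\infty\le2\alpha a/p$. Since $\alpha\le1/12$, we have $\mathrm e^{2\alpha}\le(1-\alpha)(1+4\alpha)$. Lemma 1(b) and (8) give

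$$F_a(\theta_t)-F_a(\theta_{t_0})\le2D\theta\cdot z_t+\beta\,(z_t\cdot Sz_t+\alpha E_t).$$

Because $x_s\cdot Sx_s\le1$, telescoping yields

$$z_t\cdot Sz_t\le2\sum_{t_0<s\le t}e_s\,Sz_{s-1}\cdot x_s+E_t .$$

Together with (6), this proves (10). The argument used only the bound on $\|z_t\|_\infty$.

Suppose instead that $|e_t|>\ell/\alpha$. The preceding argument proves (10) at time $t-1$. For the last step, use Lemma 1(c) and $|Sz_{t-1}\cdot x_t|\le\ell$:

$$\begin{aligned}F_a(\theta_t)-F_a(\theta_{t-1})&\le\frac2\eta e_t\,w_{t-1}\cdot x_t+4\beta\ell|e_t|+\beta e_t^2\\&\le\frac2\eta e_t\,w_{t-1}\cdot x_t+(1+4\alpha)\beta e_t^2 .\end{aligned}$$

So (10) holds in both cases.

By Lemma 1(a), raising $a$ to $\sqrt{\alpha V_t}$ adds at most $\alpha E_t\le\alpha\beta E_t$ to the potential. At time $t_*$, the potential is at most $(1+\alpha)V_{t_*}$. Summing over blocks, we obtain for $t\ge t_*$

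$$F_{\sqrt{\alpha V_t}}(\theta_t)\le\frac2\eta\sum_{s\le t}e_s\,w_{s-1}\cdot x_s+(1+5\alpha)\beta V_t .$$

Multiply by $\eta$, and use Lemma 1(a) and $(1+5\alpha)/(1+6\alpha)\le1-\alpha/2$. Before $t_*$, both sides of (9) vanish. ∎

*Proof of Theorem 2:* Inequality (9) implies (4) with $\Lambda=1/\eta$, which proves the loss bound. In particular $W_T\ge0$, so $V_T\le4\sum_{t\le T}y_t^2=R_TV_{t_*}$.

At most $T/B$ blocks have full length. In any other completed block, $\sum|e_s|>\ell$. By the Cauchy–Schwarz inequality, its error energy exceeds

$$\frac{\ell^2}B=\frac{\alpha^5V_{t_0}}{p^2B}.$$

Such a block increases $\ln V$ by at least $\alpha^5/(2p^2B)$. The total number of blocks is therefore at most

$$1+T/B+2p^2B\alpha^{-5}\ln R_T .$$

In each block, one convolution updates $\theta$. A second computes the contribution of the taps $i\ge B$ to $D\theta\cdot x_t$ for the next $B$ times, which requires only past inputs. These cost $O(n\log n)$. Computing $D$ and sampling by the alias method cost $O(n+m_k)$. Each sample then costs $O(B+m_k)$. Since $k\le T$, the total is (7). Only the last $n+B$ inputs and a fixed number of vectors need to be stored. ∎

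Taking $p=2\ln n$ gives the penalty $2\mathrm e(1+\varepsilon)\ln n\,\|u\|_1^2$ at $\tilde O(\sqrt n)$ operations per sample, once $T\ge n$.

## V. LOWER BOUNDS

Throughout this section, $2<p\le\infty$, $\Lambda\ge1$, and the horizon satisfies $T\ge4n$. The input signal is fixed in advance. The outputs may depend on the filter's earlier predictions, as they may in Theorem 2.

### A. Forcing the Filter to Relearn

Choose an integer $1\le d\le\sqrt n$. From now on let

$$B=\lfloor n/d\rfloor,\qquad J=\lfloor T/B\rfloor-d\ \ge\ \frac T{2B},$$

and fix an integer $\kappa\ge\Lambda n^{2/p}d^{1-2/p}$. Let $M$ be a $B\times d$ matrix with entries in $\{-1,0,1\}$. The input signal lists the columns of $M$ one after another, periodically.

Divide time into windows of length $B$, and consider only the taps $0,B,\dots,(d-1)B$. After the first $d$ windows, these taps see the $d$ columns of $M$ in a cyclically changing order. Their regressors in window $j$ are thus the rows of $MP_j$, for a known permutation matrix $P_j$. Let $\vartheta\in\mathbf R^d$ be the restriction of $\theta$ to these taps.

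The outputs are zero in the first $d$ windows. Each of the next $J$ windows is a *probe*. At its start, round $P_j\vartheta/\kappa$ to a nearest point $g\in\mathbf Z^d$, choose $v\in\mathbf Z^d$ with $\|v\|_2^2\le d$, and use the outputs

$$y=M(g+v)\in\mathbf Z^B .\tag{11}$$

*Lemma 4:* On any run satisfying (2), the error energy after $j$ probes is at most $3\kappa dj$, whatever vectors $v$ are chosen.

*Proof:* For $u\in\mathbf R^d$, we have $\|u\|_q^2\le d^{1-2/p}\|u\|_2^2$. By (2) and (3),

$$Q(u)=W-2u\cdot\vartheta+\kappa\|u\|_2^2=\min Q+\kappa\|u-\vartheta/\kappa\|_2^2$$

is nonnegative at all times. While the outputs are zero, $W\ge0$ forces the predictions to be zero. So $\min Q=0$ before the first probe.

At the start of a probe, $u=P_j^{-1}(g+v)$ lies within $\frac32\sqrt d$ of $\vartheta/\kappa$. Hence $Q(u)\le\min Q+3\kappa d$. During the probe $y_t=u\cdot x_t$, so by (3) the value $Q(u)$ falls by exactly the probe's error energy. Thus $\min Q$ rises by at most $3\kappa d$ minus that energy. Summing over probes and using $\min Q\ge0$ proves the claim. ∎

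The adversary stops probing, and uses zero outputs, if $V>3\kappa dJ$ at the start of a window. By Lemma 4, this happens only if (2) has been violated. Until then, $\|\vartheta\|_2\le\sqrt{dTV}\le2dT\sqrt\kappa$. Consequently, all entries of $Mg$ and all outputs are integers of magnitude at most $T^3$. Outputs after the last probe are zero.

### B. Scheduled Filters

A *scheduled filter* keeps its entire state in $\omega$-bit cells with $\omega$-bit addresses. A schedule assigns a list of addresses to each future time.

In an ordinary step, the filter sees $t$, $r_t$, and the listed addresses with their contents. It predicts, receives $y_t$, and rewrites the listed cells. The step costs one plus the length of the list. All computation and randomness are free.

At any moment, on the basis of what it sees, the filter may also call a *full pass*. This costs $n$ and lets it use the whole history to predict, rewrite its memory, and replace the schedule.

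Every filter with a data-independent order of operations belongs to this class, including that of Theorem 1. So does the sampled block update, with one full pass per block.

*Theorem 3:* There is an absolute constant $c>0$ with the following property. Let $T\ge4n$ and $\omega\ge4\log_2T$. For every scheduled filter, deterministic or randomized, there is a randomized adversary with inputs $\pm1$ and integer outputs bounded by $T^3$ such that, with probability at least $2/3$, the run either violates (2) or costs at least

$$\frac{cT}\omega\left(\frac{n^{1-2/p}}\Lambda\right)^{q/2}.\tag{12}$$

*Proof:* Take

$$d=\Big\lfloor\big(n^{1-2/p}/(768\Lambda)\big)^{q/2}\Big\rfloor,\qquad\kappa=\big\lceil\Lambda n^{2/p}d^{1-2/p}\big\rceil .$$

If $d<1000\omega$, then (12) is at most $T$ for small enough $c$, and there is nothing to prove. Otherwise $B\ge d\ge1000\omega$. Since $2/q=2-2/p$, we also have $B\ge n/(2d)\ge192\kappa$.

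Fix the filter's random choices. Draw $M$ uniformly from $\{-1,1\}^{B\times d}$. In each probe, let $v$ be $A=\lfloor\sqrt d\rfloor$ times an independent, uniformly chosen coordinate vector. Then $(y-Mg)/A$ is a random column of $M$. Put $L=Bd/(1000\omega)<n$. Call a probe *good* if it costs less than $L$ and has error energy at most $A^2B/4$.

A good probe contains no full pass. It can therefore occur only if the schedule at its start assigns the window a cost below $L$. In that case, form a *description* consisting of:

- the window's address lists, with the initial contents of those cells;
- the window's index and its $B$ inputs;
- the vector $Mg$.

The description does not depend on the current $v$, and it can be encoded in at most $3\omega L+3\omega B\le6Bd/1000$ bits.

Each description defines a rule for guessing a string $\sigma\in\{-1,1\}^B$ one bit at a time. Simulate ordinary steps with outputs $y_b=(Mg)_b+A\sigma_b$, and guess the sign of $\hat y_b-(Mg)_b$. Guess $+1$ in case of a tie, and from the moment a full pass is requested. Absent a full pass, a wrong guess implies $|e_b|\ge A$. Hence, in a good probe, the rule makes at most $B/4$ mistakes on the selected column.

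A fixed rule makes at most $B/4$ mistakes on a uniform string with probability at most $\mathrm e^{-B/8}$, by Hoeffding's inequality. The probability that some description does this well on at least $d/8$ columns of $M$ is therefore at most

$$2^{6Bd/1000}\,2^d\,\mathrm e^{-Bd/64}\le\mathrm e^{-Bd/100}.$$

For every other $M$, each probe is good with conditional probability at most $1/8$. By Markov's inequality, fewer than $J/2$ probes are good with overall probability at least $3/4-\mathrm e^{-Bd/100}\ge2/3$.

Suppose that this happens and that (2) holds. Since $A^2\ge d/4$, Lemma 4 shows that at most $48\kappa J/B\le J/4$ probes have energy above $A^2B/4$. At least $J/4$ probes must then cost $L$ or more. The total cost is at least $JL/4\ge Td/(8000\omega)$, which gives (12). ∎

For $q=1$, $\Lambda=O(\log n)$, polynomial $T$, and $\omega=O(\log n)$, the bound is $\Omega(\sqrt n/\log^{3/2}n)$ per sample. Theorem 2 and Appendix II match it up to logarithmic factors.

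### C. Unrestricted Filters

In the online matrix-vector (OMv) problem, an $N\times N$ Boolean matrix is given, followed by $N$ Boolean vectors. Each Boolean product must be output before the next vector arrives. The *OMv conjecture* [14] states that no algorithm with error probability at most $1/3$ does this in time $O(N^{3-c})$ for a constant $c>0$.

We now consider arbitrary randomized filters on a word RAM with $O(\log n)$-bit words and fixed-point predictions. Let

$$\sigma_p=\frac{p-2}{3p-2},\qquad\sigma_\infty=\frac13 .$$

*Theorem 4:* Assume the OMv conjecture. Fix $2<p\le\infty$, $\gamma>0$, and an integer $k\ge2$. Let $T=n^k$ and $\Lambda=n^{o(1)}$. No filter has the following property for all large $n$: for every input with values in $\{0,1\}$ and every adaptive choice of integer outputs bounded by $T^3$, with probability at least $1-1/n$ it satisfies (2) and takes total time at most $Tn^{\sigma_p-2\gamma}$.

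Since $k$ is arbitrary, polynomial preprocessing does not help.

*Proof:* Suppose that such a filter exists. We may assume $2\gamma<\sigma_p$. Put

$$\tau=n^{\sigma_p-2\gamma},\qquad d=\lceil n^{\sigma_p-\gamma}\rceil,\qquad\kappa=\lceil n^{\gamma+2/p}d^{1-2/p}\rceil,\qquad\phi=n^{-\gamma}.$$

Then $Bd=\Theta(n)$. Using $(3-2/p)\sigma_p=1-2/p$, we get

$$\tau B+\kappa d^2+\phi Bd=O(n^{1-\gamma}).\tag{13}$$

Given an OMv instance, let $n=\lfloor N^{1/(k+1)}\rfloor$. Cut the matrix into $O(N^2/n)$ tiles of size $B\times d$, padding with zeros. For each tile $M$, we will compute the $N$ integer products $Mv$, $v\in\{0,1\}^d$, online in expected time $\tilde O(Nn^{1-\gamma})$. The total, $\tilde O(N^3n^{-\gamma})$, contradicts the conjecture by Markov's inequality.

*The main run.* For each tile, maintain a run of the filter against the adversary of Section V-A, together with the vector $Mg$ for the next probe. Independently with probability $\phi$, *commit* each query $v$. This means computing $Mv$ directly, executing the probe (11), and updating $\vartheta$ and $Mg$. It costs $O(Bd)$ plus the filter's time. After $J$ commitments, start a new run with fresh randomness.

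Stop the filter and declare the run dead if its time exceeds $\tau T$ or its error energy exceeds $3\kappa dJ$. Until the next restart, answer all queries directly, while continuing to count commitments.

*Testing a prefix.* In advance, draw $C\log N$ uniform vectors $\rho\in\{0,1\}^B$, for a large constant $C$. For each, store all prefix sums of the rows of $M$ weighted by $\rho$. Given running weighted sums of a guessed prefix of $Mv$, we can then test that prefix in time $O(d\log N)$, as in Freivalds' method [20].

A wrong prefix passes the comparison for each $\rho$ with probability at most $1/2$. The ideal execution, in which all tests are exact, is independent of the vectors $\rho$ and makes polynomially many tests. By a union bound, the actual execution agrees with it on all tiles with probability $1-o(1)$. We analyze the ideal execution.

*Uncommitted queries.* We simulate the probe for $v$ without knowing its outputs. Use fresh random bits for the filter, record them, and log all memory writes. At each step, feed back the prediction rounded to a nearest integer in $[-T^3,T^3]$, unless the true output at that position has already been computed.

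After every $d$ machine instructions of the filter, and at the end of the window, subtract $Mg$ from the values fed so far and test this prefix. If it passes, continue. If it fails, locate the first wrong value by binary search and compute the true value in time $O(d)$. Then undo the last segment of instructions and repeat it with the same random bits.

Every segment that passes is part of the true execution of the probe. Every failure identifies a new position at which the true execution has $|e_t|\ge1/2$, because all earlier values were correct. If the true probe has running time $H$ and error energy $E$, there are at most $4E$ failures. We thus obtain $Mv$ in time $\tilde O(H+d(1+E))$.

If the simulation takes more than $Bd$ steps, abandon it and multiply directly. In either case, restore the filter's state from the log. The query costs $\tilde O(Z)$, where

$$Z=\min\{Bd,\ H+d(1+E)\}.$$

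*The expected cost.* Define $Z$ in the same way for committed queries, and put $Z=Bd$ if the run is already dead. Condition on which queries are committed. Each run then faces a legitimate adversary, with the last run padded by zero queries.

With probability at least $1-1/n$, a run satisfies (2) and its time bound. Lemma 4 then bounds the sum of $Z$ over its committed queries by $\tau T+dJ+3\kappa d^2J$. In any case, this sum is at most $JBd$. Its expectation is therefore $O(J(\tau B+\kappa d^2))$.

The expected number of runs is at most $1+\phi N/J$. The decision to commit a query is independent of that query's value of $Z$. Hence

$$\mathbf E\sum_{\text{all}}Z=\frac1\phi\,\mathbf E\sum_{\text{committed}}Z=O\big((J/\phi+N)(\tau B+\kappa d^2)\big).$$

We have $J/\phi\le nT\le N$. The main runs and the preparation of the tests add expected time

$$\tilde O\big(\phi NBd+(1+\phi N/J)\,\tau T\big).$$

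By (13), the total for the tile is $\tilde O(Nn^{1-\gamma})$, as required. ∎

## VI. NONLINEAR MODELS

The efficient use of $p$-norm algorithms in nonlinear models is raised as a problem in [1]. Our method applies to two such models.

A second-order Volterra filter with memory $m$ is linear in the variables $r_{t-i}$ and $r_{t-i}r_{t-j}$, $0\le i,j<m$. These all occur among the $n=m(m+1)$ taps of $m+1$ delay lines of length $m$, fed by the signals $r_t$ and $r_tr_{t-l}$, $0\le l<m$. Let $x_t$ list those taps.

*Corollary 1:* Suppose that the input $r_t\in[-1,1]$ is fixed in advance, though revealed online. With probability at least $1-\delta$, a filter for these Volterra regressors satisfies (2) with penalty $2\mathrm e(1+\varepsilon)\ln(m^2+m)\,\|u\|_1^2$ and processes $T$ samples in $\tilde O((T+m^2)m)$ operations.

*Proof:* Use the algorithm of Section III with $p=2\ln n$ and $B=\lceil\sqrt n\rceil=m+1$, but sample from all taps. All the vectors $c_i$ are now fixed in advance, so Lemmas 2 and 3 still hold, as does the count of blocks. Updating $\theta$ and applying $D\theta$ without delay cost $O(m\log^2 2m)$ per delay line and block. The remaining work is $\tilde O(m)$ per sample. ∎

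Thus the quadratic model has, up to logarithmic factors, the amortized cost of a directly implemented linear filter with the same memory.

Now return to the regressors (1). Let $h$ be a continuously differentiable transfer function with $0<h'\le c$, and let the outputs lie in its range. As in [1], use the matching loss

$$L(y,y')=\int_{h^{-1}(y)}^{h^{-1}(y')}(h(\zeta)-y)\,d\zeta .$$

*Corollary 2:* Predict $\hat y_t=h(w_{t-1}\cdot x_t)$ and run the sampled block update with $e_t=(y_t-\hat y_t)/c$. With probability at least $1-\delta$, for all $u$ and $T$,

$$\sum_{t\le T}L(\hat y_t,h(u\cdot x_t))\le\sum_{t\le T}L(y_t,h(u\cdot x_t))+\frac c2(1+\varepsilon)(p-1)n^{2/p}\|u\|_q^2,$$

and (7) holds with $R_T=4V_T/V_{t_*}$, counting an evaluation of $h$ as one operation.

*Proof:* The definition gives $L(y,\hat y)\ge(y-\hat y)^2/(2c)$ and

$$L(y,h(b))-L(\hat y,h(b))=L(y,\hat y)-(y-\hat y)\big(b-h^{-1}(\hat y)\big).$$

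At time $t$, with $b=u\cdot x_t$, the right side is at least $\frac c2\big(e_t^2+2e_t(w_{t-1}-u)\cdot x_t\big)$. Sum over $t$, and apply (9) and Hölder's inequality. The count of blocks is unchanged. ∎

## VII. DISCUSSION AND CONCLUSION

On a peak-limited delay line, the $p$-norm guarantee does not require linear time per sample. It survives, with gain one and nearly the same penalty, at amortized cost $\tilde O(\sqrt n)$. In the scheduled model, and for all word-RAM filters under the OMv conjecture, $p=2$ is the only fixed exponent for which the cost can be polylogarithmic.

The bounds match only for the 1-norm penalty in the scheduled model. For unrestricted filters, the exponent lies between $1/3$, conditionally, and $1/2$. For finite $p>2$, there is a gap in both models. The lower bounds use the coefficient one in front of the noise energy, and they leave open the cost at a larger gain.

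Our filter is randomized, and a single step may take order $n\log n$ operations. We have not obtained a deterministic or unamortized version, or the tracking bounds of [1]. We have also made no attempt to optimize constants or to determine the filter length at which the method becomes faster in practice.

## APPENDIX I
## PROOF OF LEMMA 1

The first claim of (a) is immediate. The second is the triangle inequality for the normalized $(p/2)$-norm, applied to $(\theta_i^2+a^2)+(b^2-a^2)$.

For (b), let $\psi(\zeta)=(\zeta^2+a^2)^{p/2}$. Then

$$\psi''(\zeta)\le p(p-1)(\zeta^2+a^2)^{p/2-1}.$$

If $|\zeta-\theta_i|\le\rho a/p$, then $\sqrt{\zeta^2+a^2}\le(1+\rho/p)\sqrt{\theta_i^2+a^2}$. Taylor's theorem gives

$$\psi(\theta_i+z_i)-\psi(\theta_i)\le p\,(\theta_i^2+a^2)^{p/2-1}\Big(\theta_iz_i+\frac{p-1}2\,\mathrm e^\rho z_i^2\Big).$$

By concavity of $\zeta\mapsto\zeta^{2/p}$,

$$F_a(\theta+z)-F_a(\theta)\le\frac2{pn}F_a(\theta)^{1-p/2}\sum_i\big(\psi(\theta_i+z_i)-\psi(\theta_i)\big).$$

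Combining the last two inequalities proves (b).

For (c), let $z\to0$ in (b). This shows that, at every point, the Hessian $H$ of $F_a$ satisfies $z\cdot Hz\le2(p-1)\|z\|_\infty^2$ for all $z$. Also $H\succeq0$, since $F_a$ is the square of a nonnegative convex function. The Cauchy–Schwarz inequality gives $|x\cdot Hz|\le2(p-1)\|z\|_\infty$, so

$$|\nabla F_a(\theta+z)\cdot x-2D\theta\cdot x|\le2(p-1)\|z\|_\infty .$$

A second-order expansion at $\theta+z$ in the direction $ex$ proves (c). ∎

## APPENDIX II
## FINITE PRECISION

Fix a horizon $T$, and suppose that the data are $b$-bit fixed-point numbers. Then $\sqrt{V_t}\ge2^{-b}$ for $t\ge t_*$. After time $t_*$, output a fixed-point number $\hat y_t$ within $\alpha2^{-b}/(4\sqrt T)$ of $w_{t-1}\cdot x_t$, and update with the actual error $e_t=y_t-\hat y_t$. By the Cauchy–Schwarz inequality,

$$2\sum_{s\le t}|e_s|\,|\hat y_s-w_{s-1}\cdot x_s|\le\frac\alpha2V_t .$$

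Lemma 3 holds for arbitrary $e_t$, and (9) has exactly this much to spare. So (4) remains valid.

The quantities $e_t$, $V_t$, $z_t$, and $\theta_t$ are fixed-point numbers and can be computed exactly, using integer convolution. The matrix $D$ is recomputed from them in each block, so rounding errors do not accumulate. The threshold $\ell$ may be rounded down by a constant factor. Approximating each sampling distribution within total variation $\delta/(Tm_T)$ adds at most $\delta$ to the failure probability.

Words of $O(b+\log(nTp/(\varepsilon\delta)))$ bits therefore suffice, and the operation count grows by a factor polynomial in the word length. The same rounding argument applies to Theorem 1 with $\eta=1/(2n)$ and $\Lambda=2$.
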